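# Smooth Manifolds That Imitate Isotropic Probabilistic PCA: Exponential Statistical Query Lower Bounds for Intrinsic Dimension Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In isotropic Probabilistic PCA (PPCA), the intrinsic dimension can be read from one eigenvalue decomposition. We show that a bounded amount of curvature changes the complexity of the problem. For large $d$, we embed the $d$-dimensional sphere almost isometrically, up to scale, with reach bounded below by a universal constant. With a nearly uniform latent density, and without noise, the data then imitate an isotropic PPCA model whose dimension is an arbitrarily large constant multiple of $d$. A statistical query algorithm needs $e^{\Omega(d)}$ queries, or precision $e^{-\Omega(d)}$, to tell the two models apart, and this order is optimal. Polynomial tests fail up to degree $\Omega(d)$. Polynomially many observations nevertheless suffice when computation is unrestricted. Under a sparse noisy parity assumption, we also prove hardness against all polynomial-size circuits, for a sphere with a negligible part removed and with arbitrarily small bounded noise that may depend on the latent point.

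**Index Terms**

Probabilistic PCA, isotropic model, intrinsic dimension, reach, statistical queries, statistical-computational gap.

## 1 INTRODUCTION

Most dimension reduction methods need the intrinsic dimension of the data as an input. Bouveyron, Celeux and Girard [6] showed that unpenalized maximum likelihood finds it consistently in an isotropic version of PPCA [23]. In their simulations, this linear method recovers dimension 20 from small samples on which nonlinear estimators, such as [22], fail. It is natural to ask whether some efficient method still succeeds when isotropy is kept, at least approximately, and linearity is relaxed to bounded curvature. Two lines of work bear on this question.

**Sample size requirements**

Eckmann and Ruelle [12] argued that correlation dimension estimates need a sample size exponential in the dimension $d$. The guarantees of [5] for general manifolds are also exponential in $d$. Explicit bounds in small dimension are given in [15], and minimax rates for a fixed geometry in [20]. These works concern the number of observations rather than the cost of processing them.

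**Computational lower bounds**

Three families of constructions are close to ours.

- *Hidden directions*: Distributions concentrated near parallel hyperplanes are hard to distinguish from a Gaussian, for statistical queries [11] and under lattice assumptions [7]. Their spacing is vanishingly small compared with the radius of the data.
- *Generative networks*: Learning the image of a Gaussian under a ReLU network requires superpolynomial statistical query complexity [8]. Under a cryptographic assumption, such networks can fool polynomial-size Lipschitz network discriminators while using few latent variables [9]. These maps are not smooth embeddings with dimension-free bounds.
- *Supervised learning on manifolds*: Learning a network can be hard when its inputs lie on a manifold of bounded curvature [19]. The object to be learned there is the labelling function.

We show that the dimension itself is hard to estimate on very regular manifolds. Theorem 1 shows that any sufficiently spread distribution on a sphere can be made to imitate a Gaussian, by a nearly isotropic embedding of bounded curvature and a tiny change of density. This gives unconditional exponential lower bounds for statistical queries, including queries on any fixed number of observations. Theorem 2 gives a conditional counterpart for all efficient algorithms. To our knowledge, these are the first computational lower bounds for dimension estimation in which the ratio of radius to reach stays bounded.

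Our proofs use several existing ideas: random projections of manifolds [4], moment matching [11], low-degree likelihood ratios [21], and the link between rank-one tensors and parities [3]. Related hardness phenomena appear for random polynomial systems [16] and pseudorandom codes [10]. The new step is a smooth reweighting which turns a polynomially accurate imitation into an exponentially accurate one without changing the manifold.

Section 2 sets out the models and checks that polynomially many observations suffice. Section 3 proves the unconditional lower bounds. Section 4 treats general algorithms, and Section 5 discusses the scope of the results.

## 2 Nonlinear Isotropic Probabilistic PCA

This section describes the linear model and its curved analogue, and then the kinds of inference to be compared. We write $P\varphi=\int\varphi\,dP$ and denote by $|\cdot|$ the Euclidean norm of a vector or tensor.

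### 2.1 Linear and nonlinear isotropic models

Let $\Gamma_q=\mathcal N(0,I_q/q)$, let $V$ be a $p\times q$ matrix with $V^tV=I_q$, and let $b\ge0$. We observe
$$y=Vz+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,bI_p)\ \text{independent of } z. \tag{1}$$
When $z\sim\Gamma_q$, this is the centered isotropic PPCA model of [6], with intrinsic dimension $q$. In the nonlinear model, $z=f(x)$ for a latent point $x$ of the unit sphere $S^{m-1}\subset\mathbb R^m$.

A smooth map $f:\mathbb R^m\to\mathbb R^q$ is called *$(K,\delta)$-regular* on $\Omega\subset S^{m-1}$ if there is $a\in[1,K]$ such that, for all $x,x'\in\Omega$ and all unit vectors $v\perp x$:

- (R1) $\big||Df(x)v|^2-a\big|\le\delta a$;
- (R2) $K^{-1}|x-x'|\le|f(x)-f(x')|\le K|x-x'|$;
- (R3) $|f(x)|\le K$, $\|Df(x)\|_{\rm op}\le K$ and $|f(x')-f(x)-Df(x)(x'-x)|\le K|x'-x|^2$.

Condition (R1) is the isotropy of the factor matrix in [6], imposed on the Jacobian up to an error $\delta$.

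The reach of a compact submanifold $M$ is the largest $\tau$ such that $\operatorname{dist}(x'-x,T_xM)\le|x'-x|^2/(2\tau)$ for all $x,x'\in M$ [13, Theorem 4.18]. It controls both curvature and near self-intersections. If $M\subset\Omega$ has reach at least $\tau$, with $\tau\le1$, then (R2) and (R3) show that $f(M)$ has reach at least $\tau/(3K^3)$.

### 2.2 A family of regular maps

All our maps have the form
$$f(x)=q^{-1/2}F(x),\qquad F(x)=Ax^{\otimes k}, \tag{2}$$
where $k\ge3$ is odd and $A$ is a $q\times m^k$ matrix. Let $\mathcal U_i(\Omega)$ be the set of tensors $v_1\otimes\dots\otimes v_k$ with all $|v_l|\le1$ and at most $i$ factors outside $\Omega$.

**Lemma 1:** Assume that $|Au|^2\le2q$ on $\mathcal U_2(\Omega)$, and that
$$|q^{-1}\langle Au,Au'\rangle-\langle u,u'\rangle|\le\zeta\le 1/(4k^2)\qquad\text{for all }u,u'\in\mathcal U_1(\Omega).$$
Then $f$ is $(2k^2,k\zeta)$-regular on $\Omega$.

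*Proof:* The derivative of $x^{\otimes k}$ in a unit direction $v\perp x$ has squared norm $k$ and is a sum of $k$ elements of $\mathcal U_1$. This gives (R1) with $a=k$.

By telescoping, $x'^{\otimes k}-x^{\otimes k}$ is $|x'-x|$ times a sum of $k$ elements of $\mathcal U_1$. Since $k$ is odd, its squared norm $2-2\langle x,x'\rangle^k$ is at least $|x-x'|^2/2$. Hence $|f(x)-f(x')|^2/|x-x'|^2$ lies in $[1/4,2k^2]$, which gives (R2).

A second telescoping writes the Taylor remainder of $x^{\otimes k}$ as $|x'-x|^2$ times a sum of $k(k-1)/2$ elements of $\mathcal U_2$. The bound on $|Au|$ then gives (R3). □

The hypotheses will be checked with the following *net bound*. Over a product of symmetric convex bodies of $\mathbb R^m$, the supremum of the absolute value of a $2k$-linear form is at most twice its maximum over a fixed set of $(12k)^{2km}$ points. To see this, take a $1/(4k)$-net of each body in its own norm and replace the arguments one at a time.

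### 2.3 Inference with and without computational constraints

An *$r$-wise statistical query algorithm* [14], [18] accesses the law $P$ of an observation by adaptively choosing measurable functions $\varphi:(\mathbb R^p)^r\to[-1,1]$. For each of them, it receives an arbitrary number within a tolerance $\tau$ of $P^{\otimes r}\varphi$. This models procedures built on empirical averages and U-statistics, such as correlation integrals. A sample of size $n$ corresponds to $\tau\approx n^{-1/2}$.

For comparison, we record an elementary upper bound for unrestricted estimators. Let $\mathcal G(d,K,\sigma)$ be the set of laws of $y=f(x)+e\in\mathbb R^p$ such that:

- $x$ has a density bounded by 2 with respect to a reference law, which is either uniform on $S^d$ or equal to $\Gamma_d$;
- $f$ satisfies (R2) on a set carrying the law of $x$, and $\mathbb E|f(x)|^2\le K^2$;
- $\mathbb E|e|^2\le\sigma^2$, where $e$ may depend on $x$.

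**Proposition 1:** For every $K$ there are $\sigma,C>0$ with the following property. Given $\bar d$ and $n\ge p(2\bar d)^C$ observations, some estimator satisfies $d/2<\hat d\le d$ with probability at least $0.99$, under every law in $\mathcal G(d,K,\sigma)$ with $d\le\bar d$.

*Proof:* By Kirszbraun's theorem, $f$ extends to a $K$-Lipschitz map on the whole latent space. Some latent point has $|x|\le3$ and $|f(x)|\le2K$, so the extension has $L^2$ norm at most $6K$ under the reference law.

In latent dimension $j$, a $K$-Lipschitz map has Dirichlet energy at most $jK^2$. Spherical harmonics and Hermite polynomials of degree $l$ have eigenvalue at least $lj$. The map is therefore within $K/\sqrt l$ in $L^2$ of a polynomial of degree $l$. Taking $l=\lceil16K^2/\sigma^2\rceil$, the $K$-Lipschitz maps of norm at most $6K$ contain a $\sigma$-net of logarithmic cardinality at most $C_{K,\sigma}\,p(j+2)^l$. Let $\mathcal F_j$ be the union of these nets for the two reference laws.

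For $g\in\mathcal F_j$, let $E_g$ be the $30\sigma$-neighborhood of the image under $g$ of the latent points with $|x|\le10$. Fix $P\in\mathcal G(d,K,\sigma)$.

*Situation $j=d$:* Some $g\in\mathcal F_d$ satisfies $\mathbb E|y-g(x)|^2\le9\sigma^2$. Markov's inequality gives $P(E_g)\ge0.97$.

*Situation $j\le d/2$:* For a constant $C_1$ depending only on $K$, the $10\sigma$-neighborhood of $E_g$ is covered by $(C_1/\sigma)^j$ balls of radius $41\sigma$. By (R2), $f(x)$ falls in any one of them with probability at most $(C_1\sigma)^d$. Thus $P(E_g)\le0.01+(C_1^3\sigma)^j\le0.1$ for small $\sigma$.

Let $\hat d$ be the least $j\le\bar d$ such that some $E_g$, $g\in\mathcal F_j$, contains half of the sample. Hoeffding's inequality and a union bound finish the proof. □

## 3 Hardness of intrinsic dimension estimation for statistical queries

A probability measure $\mu$ on $S^{m-1}$ is called *$d$-spread* if independent points $x,x'\sim\mu$ satisfy
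$$\mathbb P(|\langle x,x'\rangle|\ge t)\le2e^{-dt^2/2}\qquad\text{for all }t>0.$$
The uniform law on $S^d$ is $d$-spread. For even $d$, so is the uniform law on $S^{d/2}\times S^{d/2}$, rescaled to lie in the unit sphere.

**Theorem 1:** For all $\beta\ge2$ and $\theta\in(0,1)$ there is a constant $K$, and for every integer $r\ge1$ there are further constants $c,d_0>0$, with the following property. Let $d_0\le d\le m$ and $K^3m\le q\le d^\beta$. Let $\mu$ be $d$-spread on $S^{m-1}$, and put
$$T=c\,d\,(d/q)^\theta .$$
There are a random polynomial map $f:\mathbb R^m\to\mathbb R^q$ and a random smooth probability density $w$ with respect to $\mu$ such that, if $P$ denotes the law of $f(x)$ for $x\sim w\mu$:

(a) every realization has $f$ $(K,K\sqrt{m/q})$-regular on all of $S^{m-1}$, and $\|w-1\|_{C^2(S^{m-1})}\le1/d$;

(b) for every realization and every polynomial $g$ of degree at most $T$,
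$$|Pg-\Gamma_qg|\le e^{-T}(\Gamma_qg^2)^{1/2};$$

(c) for every fixed measurable $\varphi:(\mathbb R^q)^r\to[-1,1]$,
$$\mathbb E\,|P^{\otimes r}\varphi-\Gamma_q^{\otimes r}\varphi|\le e^{-T}.$$

*Proof:* We take $A$ in (2) with independent standard Gaussian entries. The image $\nu$ of $\mu$ under $F$ is singular, but on polynomials of low degree it acts like a Gaussian measure with a polynomial density $R$. The weight $w$ will be built from an approximation of $1/R$.

Let $\gamma=\mathcal N(0,I_q)$, let $\|\cdot\|_n$ be the $L^n(\gamma)$ norm, and let $(H_\alpha)$ be the orthonormal Hermite basis. We use Gaussian hypercontractivity [17]: a polynomial $g$ of degree at most $j$, with values in a Euclidean space, satisfies
$$\|g\|_n\le(n-1)^{j/2}\|g\|_2\qquad(n\ge2). \tag{3}$$
For $1\le j\le q$, the number of indices with $|\alpha|\le j$ is at most $(6q/j)^j$.

Decreasing $\theta$ strengthens the statement, so assume $\theta\beta\le1/4$. Put $s=4\beta+12$ and fix an odd $k\ge\max(4s+2,24/\theta)$. For a small constant $c_0$ depending on $\beta,\theta,r$, put
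$$\Lambda=c_0d(d/q)^\theta,\qquad L=\Big\lfloor\frac{\Lambda}{10^4r}\Big\rfloor,\qquad \ell=6rL,\qquad \omega_j=(j/\Lambda)^{sj}.$$
For large $d$ we have $\Lambda\ge\sqrt d$. Below, $C$ denotes constants depending only on $\beta,\theta,r$, and not on $c_0$. We prove (b) up to degree $L$, and both (b) and (c) with error $C2^{-L}$. It then suffices to choose $c$ so that $T\le L/2$.

*Step 1: the embedding.* For fixed tensors $u,u'$ of norm at most 1, Bernstein's inequality [24] gives
$$\mathbb P\big(|q^{-1}\langle Au,Au'\rangle-\langle u,u'\rangle|>t\big)\le2e^{-c'q\min(t,t^2)},$$
with $c'$ universal. By the net bound, with probability at least $0.9$ this deviation is at most $C_k\sqrt{m/q}$ for all products of vectors in the unit ball. Call this event $\mathcal E_1$. On it, Lemma 1 gives the first part of (a), with $K$ depending only on $k$. Moreover, the first two derivatives of $F$ have operator norm at most $C\sqrt q$ on the sphere.

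*Step 2: the polynomial density.* Define
$$h_j=\sum_{|\alpha|=j}(\nu H_\alpha)H_\alpha,\qquad R=1+\sum_{j=1}^{\ell}h_j .$$
By construction,
$$\nu g=\gamma(gR)\qquad\text{whenever }\deg g\le\ell. \tag{4}$$
For fixed $x,x'$, the vectors $F(x),F(x')$ are standard Gaussian with cross-covariance $\langle x,x'\rangle^kI_q$. Hence $\mathbb E(\nu H_\alpha)^2=\mathbb E\langle x,x'\rangle^{k|\alpha|}$. Integrating the tail bound of $\mu$ gives $\mathbb E|\langle x,x'\rangle|^n\le2(n/d)^{n/2}$ for $n\ge2$. For $1\le j\le\ell$, it follows that
$$\mathbb E\|h_j\|_2^2\le2\Big[\frac{6q}{j}\Big(\frac{kj}{d}\Big)^{k/2}\Big]^j .$$
The bracket equals
$$6k^{k/2}c_0^{k/2-1}(d/q)^{\theta k/2-1-\theta}(j/\Lambda)^{k/2-1},$$
which is at most $(j/\Lambda)^{2s}/100$ for small $c_0$. By Markov's inequality, the event
$$\mathcal E_2=\{\|h_j\|_2\le\omega_j\text{ for all }1\le j\le\ell\}$$
has probability at least $0.97$. On this event, $\|R\|_2\le2$.

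The map in the theorem is drawn conditionally on $\mathcal E=\mathcal E_1\cap\mathcal E_2$. Steps 3 to 5 are deterministic on $\mathcal E$.

*Step 3: inverting the density.* Let $j=j_1+\dots+j_n$ with $1\le j_i\le\ell$. Hölder's inequality with exponents $2j/j_i$, together with (3), gives
$$\|h_{j_1}\cdots h_{j_n}\|_2\le\prod_i(2j/j_i)^{j_i/2}(j_i/\Lambda)^{sj_i}\le2^{j/2}\omega_j. \tag{5}$$
Define
$$W_0=1,\qquad W_j=-\sum_{i=1}^jh_iW_{j-i}\quad(1\le j\le L),\qquad W=\sum_{j=0}^LW_j .$$
The polynomial $W_j$ has degree at most $j$. It is a signed sum of the $2^{j-1}$ products in (5), one for each composition of $j$, so $\|W_j\|_2\le3^j\omega_j$. Since $\omega_j\le10^{-4j}$ for $j\le L$, (3) gives $\|W-1\|_8\le1$, and hence $\|W\|_2\le2$.

In the product $RW$, the terms of total index $1,\dots,L$ cancel. For $L<j\le L+\ell$, the terms of total index $j$ form a signed sum of at most $2^{j-1}$ products as in (5). Therefore
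$$\|RW-1\|_2\le\sum_{j=L+1}^{L+\ell}3^j\omega_j\le100^{-L}. \tag{6}$$

*Step 4: making the weight positive and smooth.* Collect all derivatives in the vector-valued polynomials
$$J_j=(L^{-i/2}\nabla^iW_j)_{0\le i\le L},\qquad J=\sum_{j=1}^LJ_j.$$
A polynomial of degree at most $j$ satisfies $\|\nabla g\|_2^2\le j\|g\|_2^2$. Thus $\|J_j\|_2\le\sqrt{j+1}\,3^j\omega_j\le6^j\omega_j$. Since $\deg W\le L$, we also have the pointwise bounds
$$|W-1|\le|J|,\qquad|\nabla J|\le\sqrt L\,|J|,\qquad|\nabla^2J|\le L|J|. \tag{7}$$
Put $t=\sum_{j=1}^L\sqrt{\omega_j}\le2\Lambda^{-s/2}$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and set
$$\widetilde W=1+(W-1)\,\chi(|J|^2/t^2).$$
By (7), $\widetilde W-1$ and its first two derivatives are bounded by $CtL$ on all of $\mathbb R^q$.

The effect of this truncation must be controlled under the singular measure $\nu$, so we dominate it by a polynomial. Let $n_j=\lceil L/j\rceil$, so that $L\le jn_j\le2L$, and put
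$$U=\big(1+(W-1)^2\big)\sum_{j=1}^L\big(|J_j|^2/\omega_j\big)^{n_j}.$$
Wherever $\widetilde W\ne W$ we have $|J|>t$, so $|J_j|^2>\omega_j$ for some $j$. Consequently, $U$ dominates both $|\widetilde W-W|$ and $|\widetilde W-W|^2$. Its degree is at most $6L\le\ell$. By Hölder's inequality and (3),
$$\|U\|_2\le2\sum_{j=1}^L\frac{\|J_j\|_{8n_j}^{2n_j}}{\omega_j^{n_j}}\le2\sum_{j=1}^L\Big(\frac{288\,jn_j}{\Lambda}\Big)^{jn_j}\le2L\,17^{-L}.$$
For large $d$, (4) then yields
$$\nu|\widetilde W-W|\le12^{-L},\qquad \nu|\widetilde W-W|^2\le12^{-L}. \tag{8}$$
By (4), (6) and (8), the constant $Z=\nu\widetilde W$ satisfies $|Z-1|\le2\cdot12^{-L}$. Define
$$w(x)=\widetilde W(F(x))/Z .$$
The chain rule gives $\|w-1\|_{C^2}\le CtLq+C12^{-L}\le Cd^{-2}$. This completes (a). The law of $F(x)$ under $w\mu$ is $\widetilde P=\widetilde W\nu/Z$. After rescaling, it remains to compare $\widetilde P$ with $\gamma$.

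*Step 5: polynomials.* Let $\deg g\le L$ and $\|g\|_2=1$. By (4) and (6), $|\nu(gW)-\gamma g|\le100^{-L}$. By (3) and (4), $\nu g^2\le2\|g\|_4^2\le2\cdot3^L$. The Cauchy–Schwarz inequality and (8) give
$$|\nu(g(\widetilde W-W))|\le\sqrt2\,2^{-L}.$$
Dividing by $Z$ proves (b).

*Step 6: arbitrary queries.* In total variation norm, $\widetilde P$ is within $C12^{-L}$ of the signed measure $W\nu$, and $\gamma$ is within $100^{-L}$ of $WR\gamma$. The same bounds hold, up to a constant, for their $r$th tensor powers. We therefore only need to bound
$$\Xi=\big|(W\nu)^{\otimes r}\varphi-(WR\gamma)^{\otimes r}\varphi\big|.$$
Since $W$ depends on $A$, we expand it in the Hermite basis. For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_r)$ with all $|\alpha_i|\le L$, set
$$g_{\boldsymbol\alpha}=(I-\Pi)\big(\varphi\cdot H_{\alpha_1}\otimes\dots\otimes H_{\alpha_r}\big),$$
where $\Pi$ is the orthogonal projection of $L^2(\gamma^{\otimes r})$ onto polynomials of degree at most $\ell$ in each argument. These functions are defined pointwise and do not depend on $A$. By (4), $(R\gamma)^{\otimes r}g=\nu^{\otimes r}(\Pi g)$ for square-integrable $g$. Since $\|W\|_2\le2$, we obtain on $\mathcal E$
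$$\Xi^2\le4^r\sum_{\boldsymbol\alpha}(\nu^{\otimes r}g_{\boldsymbol\alpha})^2. \tag{9}$$
Put $\rho=L/(6q)$. The sum has at most $\rho^{-rL}$ terms. We bound each of them in expectation under the unconditioned Gaussian law of $A$.

Write $g=g_{\boldsymbol\alpha}$. It has $L^2$ norm at most 1 and is orthogonal to all polynomials of total degree at most $\ell$. For independent $x_1,\dots,x_{2r}\sim\mu$,
$$\mathbb E(\nu^{\otimes r}g)^2=\mathbb E\,(g\otimes g)\big(F(x_1),\dots,F(x_{2r})\big).$$
Given the $x_i$, the argument is Gaussian with covariance $(I+\Delta)\otimes I_q$, where $\Delta$ has zero diagonal and $\Delta_{ij}=\langle x_i,x_j\rangle^k$ for $i\ne j$. We distinguish two situations.

*Situation $\max|\Delta_{ij}|\le\rho^3/(2r)$:* The matrix $\Delta'=\Delta/\rho^2$ has Frobenius norm at most $\rho\le1/2$. The density $G$ of $\mathcal N(0,(I+\Delta')\otimes I_q)$ with respect to $\gamma^{\otimes2r}$ satisfies
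$$\|G\|_2^2=\det(I-\Delta'^2)^{-q/2}\le e^{q\rho^2}\le e^L.$$
The density associated with $\Delta$ is obtained from $G$ by the Ornstein–Uhlenbeck operator which multiplies the Hermite component of degree $j$ by $\rho^j$. Since $g\otimes g$ has no component of degree at most $2\ell$, the conditional expectation is at most $\rho^{2\ell}e^{L/2}$. The total contribution to the sum in (9) is at most $\rho^{11rL}e^{L/2}\le4^{-L}$.

*Situation $\max|\Delta_{ij}|>\rho^3/(2r)$:* Since $\mu$ is $d$-spread, this has probability at most $4r^2\exp(-d\rho^{6/k}/C)$. Put $B^2=\sum_{|\alpha|\le\ell}H_\alpha^2$. The Cauchy–Schwarz inequality gives the pointwise bound $|g(z_1,\dots,z_r)|\le2\prod_iB(z_i)$. Each $F(x_i)$ has law $\gamma$. Whatever their correlations, Hölder's inequality and (3) bound the conditional expectation by
$$4\|B\|_{2r}^{2r}\le4(2r/\rho)^{r\ell}.$$
The total contribution is thus at most
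$$C\exp\big(CL\log(1/\rho)-d\rho^{6/k}/C\big). \tag{10}$$
Let $\lambda=L/d\le c_0$. Since $d/q\ge\lambda^{1/\theta}$, we have $\rho\ge\lambda^{2/\theta}/6$. As $k\ge24/\theta$, this implies
$$d\rho^{6/k}\ge L\lambda^{-1/2}/6,\qquad\log(1/\rho)\le C\log(1/\lambda).$$
For small enough $c_0$, (10) is therefore at most $C4^{-L}$.

Since $\mathbb P(\mathcal E)\ge1/2$, we conclude that $\mathbb E[\Xi\mid\mathcal E]\le C2^{-L}$, which proves (c). □

We now take $\mu$ uniform on $S^d$, so that $m=d+1$. Fix any $p\ge q$, $V$ and $b\ge0$ in (1). Let $Q_0$ be the law of $y$ when $z\sim\Gamma_q$, and $Q_P$ its law when $z\sim P$. The intrinsic dimensions of these models are $q$ and $d$.

**Corollary 1:** Under the conditions of Theorem 1, the following statements hold.

(i) Consider any $r$-wise statistical query test, possibly randomized, that makes at most $e^{T/4}$ queries of tolerance at least $e^{-T/4}$. There are a realization of $P$ and valid answers for which its error probabilities under $Q_0$ and $Q_P$ sum to at least $1-e^{-T/2}$.

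(ii) For every realization of $P$, every $n\le e^T$ and every polynomial $g(y_1,\dots,y_n)$ of degree at most $T$ in each observation,
$$|Q_P^{\otimes n}g-Q_0^{\otimes n}g|\le2e^{-T/2}\operatorname{Var}_{Q_0^{\otimes n}}(g)^{1/2}.$$

*Proof:* Integrating out the noise preserves the bound on a query, and increases neither the degree nor the variance of a polynomial. We may therefore compare $P$ with $\Gamma_q$.

For (i), fix the random seed and answer each query with its exact value under $\Gamma_q$. The resulting list of queries does not depend on $P$. By (c) and Markov's inequality, all these answers are valid for $P$ except with probability $e^{T/4}e^{T/4}e^{-T}$. Averaging over the seed gives a realization with the stated property.

For (ii), statement (b) says that on polynomials of degree at most $T$, the functional $P$ is represented in $L^2(\Gamma_q)$ by $1+h$, where $h$ is centered and has norm at most $e^{-T}$. The squared norm of $(1+h)^{\otimes n}-1$ is at most $(1+e^{-2T})^n-1\le4e^{-T}$. The Cauchy–Schwarz inequality concludes. □

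Choose $\beta=2$ and $\theta=1/8$, so that $K$ is universal, and let $q$ be a large constant multiple of $d$. Then $T$ is proportional to $d$, and the isotropy defect $K\sqrt{m/q}$ is as small as desired. Hence **estimating the dimension within any fixed factor requires $e^{\Omega(d)}$ statistical queries or tolerance $e^{-\Omega(d)}$**, even without noise. Taking $q=\lfloor d^\beta\rfloor$ and $\theta$ small rules out any fixed polynomial factor, with exponent $d^{1-\theta(\beta-1)}$ in place of $d$ and with $K$ depending on $\beta,\theta$. In contrast, when $pb\le\sigma^2$, Proposition 1 separates the same models using $p\,d^{O(1)}$ observations.

The exponential order is optimal for this testing problem when $b=0$, $V$ is known and $2d\le q=O(d)$. Take a $t$-net of the ball of radius $K$ in $\mathbb R^q$, and query the mass of the ball of radius $2t$ around each of its points. Under $P$, one of these masses is at least $(t/C)^d$. Under $\Gamma_q$, all are at most $(Ct)^q$. For a small constant $t$, this gives a test with $e^{O(d)}$ queries of tolerance $e^{-O(d)}$.

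## 4 Hardness for general algorithms

This section removes the restriction on the form of the algorithm, at the price of a complexity assumption.

### 4.1 Sparse parities with noise

Let $\mathcal I$ be the set of ordered $k$-tuples of distinct elements of $\{1,\dots,m\}$. For $v\in\mathbb R^m$ and $I\in\mathcal I$, write $v_I=\prod_{l\in I}v_l$. Given a list $(I_j)$ of tuples, its *noisy parities* are the signs $s_{I_j}e_j$. Here $s$ is uniform on $\{\pm1\}^m$, and the $e_j$ are independent signs equal to $-1$ with probability $\eta$. A quantity is *negligible* if it decays faster than every power of $m$.

**Assumption (SP):** For every integer $c\ge2$ there is an odd $k\ge3$ such that the following holds for each fixed $\eta\in(0,1/2)$. For large $m$, there is a set $\mathcal H_m$ containing at least half of all lists of $m^c$ tuples such that, for any sequence of lists chosen from these sets, polynomial-size circuits have negligible advantage in distinguishing the noisy parities from uniform signs.

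This is a polynomial-length form of the sparse parity assumption originating in [1]. The good lists are expected to be those with sufficient expansion; see [2].

### 4.2 A pseudorandom manifold

Let $m=d+1$ and
$$\Omega=\{x\in S^d:\ \max_l|x_l|<(\log m)/\sqrt m\}.$$
The complement of $\Omega$ has negligible uniform measure. Circuits are understood to read polynomially many binary digits of their real inputs.

**Theorem 2:** Assume (SP). For every integer $\beta\ge2$ there is $K$ with the following property. Fix $\sigma>0$ and a sequence $q=q(d)$ with $K^3m\le q\le d^\beta$. For large $d$, there are a polynomial map $f$ and a law $P$ on $\mathbb R^q$ such that:

(a) $f$ is $(K,K\sqrt{m/q}+o(1))$-regular on $\Omega$;

(b) $P$ is the law of $f(x)+e$, where $x$ is uniform on $\Omega$ and $e$, which may depend on $x$, satisfies $|e|\le\sigma$;

(c) polynomial-size circuits have negligible advantage in distinguishing polynomially many independent observations from $P$ and from $\Gamma_q$.

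*Proof:* Let $N=m^7$ and take $k$ from (SP) with $c=\beta+7$. The rate $\eta$ will be chosen small in terms of $\sigma$. Index the first $qN$ tuples of a uniformly random list as $I_{ij}$, with $i\le q$ and $j\le N$. With independent uniform signs $\xi_{ij}$, define $A$ in (2) by
$$(Au)_i=\sqrt{|\mathcal I|/N}\,\sum_{j=1}^N\xi_{ij}\,u[I_{ij}],$$
where $u[I]$ is the entry of the tensor $u$ at $I$.

*Step 1: the embedding.* Let $\mathcal B\supset\Omega$ be the intersection of the unit ball with the cube $\max_l|v_l|\le(\log m)/\sqrt m$. For $u,u'\in\mathcal U_2(\mathcal B)$, put
$$G_i(u,u')=\frac{|\mathcal I|}{N}\sum_ju[I_{ij}]u'[I_{ij}],\qquad\langle u,u'\rangle_0=\sum_{I\in\mathcal I}u[I]u'[I].$$
For large $m$, we have $|\mathcal I|\,u[I]^2\le m^2(\log m)^{2k}\le m^3$. So $G_i$ is an average of $N$ independent terms with mean $\langle u,u'\rangle_0$, whose absolute value and variance are at most $m^3$. By Bernstein's inequality, it deviates by more than $1/m$ with probability at most $2e^{-c'm^2}$. By the net bound, with probability tending to one,
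$$|G_i(u,u')-\langle u,u'\rangle_0|\le2/m\qquad\text{for all }i\text{ and all }u,u'\in\mathcal U_2(\mathcal B). \tag{11}$$
Fix a list in $\mathcal H_m$ that satisfies (11).

As functions of the signs, the $(Au)_i$ are independent and subgaussian with variance proxy at most 2, and $\mathbb E(Au)_i(Au')_i=G_i(u,u')$. A second use of Bernstein's inequality and the net bound lets us fix signs for which
$$|q^{-1}\langle Au,Au'\rangle-\langle u,u'\rangle_0|\le C_k\sqrt{m/q}+2/m\qquad\text{on }\mathcal U_2(\mathcal B).$$
We have $\langle u,u\rangle_0\le1$. For $u\in\mathcal U_1(\mathcal B)$, the squared entries with a repeated index sum to at most $k^2(\log m)^2/m$. Hence $\langle u,u'\rangle_0=\langle u,u'\rangle+o(1)$ on $\mathcal U_1(\mathcal B)$. Lemma 1 now gives (a), with $K$ independent of $\eta$.

*Step 2: the reduction.* We are given signs $(z_{ij})$, which are either uniform or noisy parities. Draw a uniform point of $\Omega$ and let $\bar x$ be the vector of the absolute values of its coordinates. Put
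$$c_{ij}=\xi_{ij}\sqrt{|\mathcal I|/N}\;\bar x_{I_{ij}}.$$
Uniformly in $i$ and $\bar x$, we have $\max_j|c_{ij}|=o(1)$ and, by (11), $\sum_jc_{ij}^2=1+o(1)$.

Round $c_{ij}$ to the nearest multiple $\tilde c_{ij}$ of $1/(Nm)$, and set $S_i=\sum_j\tilde c_{ij}z_{ij}$. The distribution function $\Phi_i$ of this sum under uniform signs is computable in polynomial time by dynamic programming. With $\Phi$ the standard normal distribution function and $U_i$ independent and uniform on $[0,1]$, output
$$Y_i=\Phi^{-1}\big((1-U_i)\Phi_i(S_i-)+U_i\Phi_i(S_i)\big).$$
Given $\bar x$ and $S_i$, the variable $Y_i$ is a Gaussian conditioned on an interval of probability at least $2^{-N}$. Any polynomial number of its digits can therefore be computed in polynomial time, except with exponentially small probability.

*Situation of uniform signs:* Given $\bar x$, the vector $Y$ has exactly the law $\mathcal N(0,I_q)$. Each pair $(S_i,Y_i)$ is a quantile coupling, so $\mathbb E(Y_i-S_i)^2$ is the squared quadratic Wasserstein distance between its marginals. By Lindeberg's theorem and the convergence of the variances, it tends to zero uniformly. The differences $Y_i-S_i$ are conditionally independent and uniformly subgaussian. By Bernstein's inequality, $|Y-S|^2\le\eta q$ except with negligible probability.

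*Situation of noisy parities:* Here $z_{ij}=s_{I_{ij}}e_{ij}$. The point $x=(s_l\bar x_l)_l$ is uniform on $\Omega$, and
$$S_i-F_i(x)=\sum_jc_{ij}s_{I_{ij}}(e_{ij}-1)+O(1/m).$$
Given $x$, these sums are independent, with means $-2\eta F_i(x)$, variances at most $5\eta$ and uniformly subgaussian fluctuations. Since $|F(x)|^2\le2q$, we get $|S-F(x)|^2\le C\eta q$ except with negligible probability, where $C$ is universal.

A polynomial-size circuit can separate $|Y-S|^2\le\eta q$ from $|Y-S|^2>2\eta q$. By (SP) and the previous situation, the latter event has negligible probability here too. For small $\eta$, it follows that $|Y/\sqrt q-f(x)|\le\sigma$ except with negligible probability. Let $P$ be the law of the vector equal to $Y/\sqrt q$ when this inequality holds, and to $f(x)$ otherwise. Then (b) holds.

*Step 3: several observations.* Suppose a circuit distinguishes $P^{\otimes n}$ from $\Gamma_q^{\otimes n}$ with advantage $\alpha$. Replacing the observations one at a time gives a position with advantage at least $\alpha/n$. By averaging, the other observations can be fixed. Feed $Y/\sqrt q$ into the remaining position, and fix the rounded weights and the digits of the $U_i$ in the same way. The resulting circuit distinguishes noisy parities from uniform signs with advantage $\alpha/n$, up to a negligible term. By (SP), $\alpha$ is negligible. □

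Since $K$ does not depend on $\sigma$, the noise can be taken below the level required by Proposition 1. The two laws in Theorem 2 are then distinguishable from polynomially many observations but, under (SP), not in polynomial time.

## 5 Discussion

The criterion of [6] relies on a covariance matrix with two distinct eigenvalues. Theorem 1 shows that a smooth manifold of much smaller dimension can reproduce this matrix, and all Hermite moments up to an order proportional to $d$, with exponentially small error. An exponential cost like the one found by Eckmann and Ruelle for correlation integrals therefore applies to every statistical query method. By Proposition 1, it does not come from a lack of information.

The obstruction is not specific to dimension. Theorem 1 applies to every spread measure, so regular copies of $S^d$ and of $S^{d/2}\times S^{d/2}$ can imitate the same Gaussian. The proof of Corollary 1 then shows that distinguishing these two topologies is equally hard for statistical queries.

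The two theorems have different limits. Theorem 1 is unconditional and allows noiseless manifolds without boundary, but statistical queries and polynomial tests do not include every algorithm. Theorem 2 covers all polynomial-size circuits, but it needs (SP), removes a negligible part of the sphere, and uses noise that depends on the latent point. In both, isotropy is approximate and the constant $K$ has not been optimized. It remains open whether a standard complexity assumption gives hardness for noiseless closed manifolds, and how much curvature efficient estimators can tolerate.
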